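\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\HB}{\mathsf{HB}_P}
\newcommand{\gr}{\mathsf{gr}}
\newcommand{\rhs}{\mathsf{rhs}_P}
\newcommand{\hd}{\mathsf{h}}
\newcommand{\pb}{\mathsf{b}^+}
\newcommand{\nb}{\mathsf{b}^-}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dng}{{\sim}}

\title{On Regular Models and Minimal Stable Trap Spaces:\\ A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A normal logic program can be understood through its three-valued models or
through the dynamics of its Gelfond--Lifschitz operator. Trinh, Soliman, Fages,
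and Benhamou connected the two views by showing that the regular models of an
arbitrary normal logic program are its minimal stable trap spaces. Their proof
goes through a program transformation, the supported semantics, and a
transfinite iteration. In this paper, we derive the same theorem from the
definitions in less than a page. One intersection of sets, taken inside a
stable trap space, produces a stable partial model in that trap space, and the
theorem follows. The proof uses no ordinals, no choice, and no earlier result
on logic programs. The same construction places a strict stable class in every
stable trap space. We also examine the five other statements that those authors
mark as main results. One holds as stated. The other four fail at least in
part, and we give counterexamples and prove restricted versions.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} normal logic program, regular model,
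trap space, stable class, alternating fixpoint

\section{Introduction}\label{sec:intro}

The stable models of a Normal Logic Program (NLP) \(P\) are the fixpoints of an
operator \(F_P\) on sets of ground atoms~\cite{GL1988}. Since \(F_P\) need not
have a fixpoint, two relaxations have been studied. The model-theoretic one
admits a third truth value. It leads to the \emph{stable partial
models}~\cite{P1990} and to the most informative among them, the \emph{regular
models}~\cite{YY1994,ELS1997}. The dynamical one admits oscillation and leads
to the \emph{stable classes}~\cite{BS1992}. Replacing \(F_P\) by the immediate
consequence operator gives the \emph{supported classes}~\cite{IS2012}.

A \emph{trap space} is a partial assignment that the dynamics cannot leave.
The notion comes from Boolean networks~\cite{KBS2015}. Trinh et al.\ carried it
over to programs without function symbols~\cite{TBSF2025} and then to all
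NLPs~\cite{TSFB2026}. Their central theorem~\cite[Theorem~4.9]{TSFB2026}
identifies the regular models with the minimal stable trap spaces. Its proof
first replaces \(P\) by a negative program, using the transformation
of~\cite{DK1989}. Four results imported from~\cite{AD1995,IS2012,YY1994} then
move the question to the supported semantics of that program. There, trap
spaces are characterized in three-valued logic, and an operator on trap spaces
is iterated along the ordinals until Hartogs' lemma forces it to stop.

In this paper, we prove the theorem in full generality without any of these
steps. For a stable trap space \(I\) with set of states \(\cS(I)\), we put
\begin{equation}\label{eq:A}
  A_I=\bigcap\{X\in\cS(I)\mid F_P(F_P(X))\subseteq X\}.
\end{equation}
Making the atoms of \(A_I\) true, those outside \(F_P(A_I)\) false, and the
others undefined gives a stable partial model inside \(I\). Conversely, each
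stable partial model is a stable trap space. The two families therefore have
the same minimal elements.

The ingredients are classical. When \(I\) leaves every atom undefined, \(A_I\)
is the true part of Van Gelder's alternating fixpoint~\cite{VG1993}, and
\(\{A_I,F_P(A_I)\}\) is the stable class constructed by Baral and
Subrahmanian~\cite{BS1992}. Formula~\eqref{eq:A} is the Knaster--Tarski
formula~\cite{T1955}. The description of stable partial models as pairs
exchanged by \(F_P\) is also known~\cite{DMT2000}, and You and Yuan describe
regular models by alternating fixpoints~\cite{YY1995}. Our contribution is the
observation that running the argument of Baral and Subrahmanian inside a trap
space is enough to prove the theorem.

The closest alternative route that we know comes from argumentation. Trap
spaces of finite Boolean networks are admissible interpretations of dialectical
frameworks~\cite{HKL2024,AMRZ2024}, and admissibility has a general theory for
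operators on pairs of sets~\cite{DMT2004,S2013}. One can derive the theorem by
identifying stable trap spaces with the post-fixpoints of such an operator and
applying a fixpoint theorem for chain-complete posets. Our proof needs neither
that operator nor that theorem. It works among the states of one trap space,
which are closed under intersection, so the required fixpoint can be written
down.

Five further statements carry the label ``main result''
in~\cite{TSFB2026}. We include a proof of the one on the existence of minimal
trap spaces. The other four cannot be proved as stated, because they have
counterexamples with at most three rules. Appendix~\ref{app:revisit} gives
these examples and proves restricted versions.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:ts} defines trap
spaces and states the key lemma. Section~\ref{sec:rel} relates them to other
semantics and contains the main theorem. Section~\ref{sec:exist} treats
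existence, and Section~\ref{sec:concl} concludes. Proofs are collected in
Appendix~\ref{app:proofs}, and the whole proof of the main theorem is
Appendix~\ref{app:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Normal Logic Programs}

Our definitions are those of~\cite{TSFB2026}. An NLP \(P\) consists of finitely
many rules \(p\gets p_1,\dots,p_m,\dng p_{m+1},\dots,\dng p_k\), whose atoms may
contain variables and function symbols. For such a rule \(r\), we write
\(\hd(r)=p\), \(\pb(r)=\{p_1,\dots,p_m\}\), and
\(\nb(r)=\{p_{m+1},\dots,p_k\}\). The Herbrand base \(\HB\) and the ground
instantiation \(\gr(P)\) may be infinite. Except in
Proposition~\ref{prop:ivf}, finiteness of \(P\) is never used.

\subsubsection{Stable Partial Models}

A \emph{two-valued interpretation}, or \emph{state}, is a subset of \(\HB\).
A \emph{three-valued interpretation} is a map \(I\colon\HB\to\{0,\star,1\}\).
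We write \(I=[L,U]\), where \(L=\{a\mid I(a)=1\}\) and
\(U=\{a\mid I(a)\neq0\}\). Every pair of states \(L\subseteq U\) arises in this
way. The states of \(I\) and its undefined atoms are
\[
  \cS(I)=\{X\mid L\subseteq X\subseteq U\},\qquad
  I^{\mathbf u}=U\setminus L.
\]
We write \(I\leq_s J\), and say that \(I\) is \emph{below} \(J\), if
\(\cS(I)\subseteq\cS(J)\). This is the pointwise order given by \(0<_s\star\)
and \(1<_s\star\). The truth order \(0<_t\star<_t1\) also extends pointwise, so
that \([L,U]\leq_t[L',U']\) iff \(L\subseteq L'\) and \(U\subseteq U'\).

The \emph{reduct} \(P^I\) is obtained from \(\gr(P)\) by treating each literal
\(\dng b\) as follows. If \(I(b)=1\), its rule is deleted. If \(I(b)=0\), the
literal is dropped. If \(I(b)=\star\), the literal becomes a constant of value
\(\star\). The value of a body is the \(\leq_t\)-minimum of the values of its
members, and an empty body has value \(1\). A three-valued interpretation is a
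\emph{model} of \(P^I\) if, in each rule, the value of the body is
\(\leq_t\) that of the head.

\begin{definition}
A three-valued interpretation \(I\) is a \emph{stable partial model} of \(P\)
if it is the \(\leq_t\)-least model of \(P^I\). A stable partial model \(I\) is
\emph{regular} if it is \(\leq_s\)-minimal among the stable partial models. It
is \emph{L-stable} if no stable partial model \(J\) has
\(J^{\mathbf u}\subsetneq I^{\mathbf u}\).
\end{definition}

\subsubsection{Stable and Supported Classes}

For a state \(X\), the reduct is
\(P^X=\{\hd(r)\gets\pb(r)\mid r\in\gr(P),\ \nb(r)\cap X=\emptyset\}\).
Let \(F_P(X)\) be the least set of atoms closed under its rules. If
\(X\subseteq Y\), then \(P^Y\subseteq P^X\). Thus \(F_P\) is
\emph{antimonotone}:
\begin{equation}\label{eq:anti}
  X\subseteq Y\quad\Longrightarrow\quad F_P(Y)\subseteq F_P(X).
\end{equation}
We also put
\(T_P(X)=\{\hd(r)\mid r\in\gr(P),\ \pb(r)\subseteq X,\ \nb(r)\cap X=\emptyset\}\).

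\begin{definition}[\cite{BS1992,IS2012}]
A \emph{stable} (resp.\ \emph{supported}) \emph{class} is a non-empty set of
states that equals its image under \(F_P\) (resp.\ \(T_P\)). It is
\emph{strict} if it properly contains no class of the same kind.
\end{definition}

\subsection{Set Theory}

The main theorem needs only intersections of sets. In Section~\ref{sec:exist}
we use Zorn's lemma: a non-empty poset in which each non-empty chain has a
lower bound has a minimal element. In Appendix~\ref{app:revisit} we use the
compactness of countable powers of \(\{0,1\}\), and the Knaster--Tarski
theorem~\cite{T1955}: a monotone map from a complete lattice to itself has a
least fixpoint.

\section{Trap Space Semantics}\label{sec:ts}

\begin{definition}[\cite{TSFB2026}]
A \emph{stable} (resp.\ \emph{supported}) \emph{trap set} of \(P\) is a
non-empty set of states that \(F_P\) (resp.\ \(T_P\)) maps into itself. A
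\emph{stable} (resp.\ \emph{supported}) \emph{trap space} is a three-valued
interpretation \(I\) for which \(\cS(I)\) is a trap set of that kind.
\end{definition}

The key property is that every stable trap space contains two comparable
states, possibly equal, that are exchanged by \(F_P\):

\begin{lemma}\label{lem:key}
Consider an NLP \(P\) and a stable trap space \(I\) of \(P\). Let \(A_I\) be
given by~\eqref{eq:A}, and let \(B_I=F_P(A_I)\). Then \(A_I,B_I\in\cS(I)\),
\(F_P(B_I)=A_I\), and \(A_I\subseteq B_I\).
\end{lemma}

\begin{example}\label{ex:run}
Let \(P=\{a\gets\dng b;\ b\gets\dng a;\ c\gets a;\ d\gets\dng d\}\) and
\(I=[\{a\},\{a,c,d\}]\). The operator \(F_P\) sends \(\{a\}\) and \(\{a,c\}\)
to \(\{a,c,d\}\), and it sends \(\{a,d\}\) and \(\{a,c,d\}\) to \(\{a,c\}\).
Hence \(I\) is a stable trap space, with \(A_I=\{a,c\}\) and
\(B_I=\{a,c,d\}\).
\end{example}

\section{Relationships with Other Semantics}\label{sec:rel}

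\subsection{Relationships with the Stable Partial Model Semantics}

The following description is known (see~\cite{DMT2000}). We prove it from the
reduct to keep the argument self-contained.

\begin{lemma}\label{lem:swap}
Given an NLP \(P\), a three-valued interpretation \([L,U]\) is a stable partial
model of \(P\) iff \(F_P(U)=L\) and \(F_P(L)=U\).
\end{lemma}

Together with Lemma~\ref{lem:key}, it relates the two notions in both
directions:

\begin{proposition}\label{prop:both}
Consider an NLP \(P\).
\begin{enumerate}
\item[(a)] Every stable partial model of \(P\) is a stable trap space of \(P\).
\item[(b)] For every stable trap space \(I\) of \(P\), the interpretation
\(\widehat I=[A_I,B_I]\) is a stable partial model with
\(\widehat I\leq_s I\).
\end{enumerate}
\end{proposition}

\subsection{Relationships with the Regular Model Semantics}

Comparing minimal elements, we obtain Theorem~4.9 of~\cite{TSFB2026}:

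\begin{theorem}[\textbf{main result}]\label{thm:main}
For every NLP \(P\), the regular models of \(P\) are exactly the
\(\leq_s\)-minimal stable trap spaces of \(P\).
\end{theorem}

In Example~\ref{ex:run}, \(\widehat I=\{a=1,b=0,c=1,d=\star\}\). Its two
states are exchanged by \(F_P\), so it is a minimal stable trap space and hence
a regular model.

\subsection{Relationships with the L-stable Model and Stable Class Semantics}

The same comparison, applied to sets of undefined atoms, gives Theorem~4.10
of~\cite{TSFB2026}:

\begin{corollary}\label{cor:L}
Given an NLP \(P\), \(I\) is an L-stable model iff \(I\) is a stable trap space
and no stable trap space \(J\) has \(J^{\mathbf u}\subsetneq I^{\mathbf u}\).
\end{corollary}

The two states of Lemma~\ref{lem:key} also form a class, and the model that
they define is canonical:

\begin{corollary}\label{cor:class}
Consider an NLP \(P\) and a stable trap space \(I\) of \(P\). Then
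\(\{A_I,B_I\}\) is a strict stable class contained in \(\cS(I)\), and
\(\widehat I\) is the \(\leq_s\)-greatest stable partial model below \(I\).
\end{corollary}

This proves the stable half of~\cite[Corollary~4.1]{TSFB2026}. The proof given
there relies on every stable trap set containing a minimal one, which fails in
Example~\ref{ex:shift}.

\section{Existence Results}\label{sec:exist}

For completeness, we include Theorem~3.1 of~\cite{TSFB2026}. The argument is
theirs, by Zorn's lemma, written in interval notation.

\begin{theorem}\label{thm:exist}
Every NLP has a \(\leq_s\)-minimal stable trap space and a \(\leq_s\)-minimal
supported trap space.
\end{theorem}

\begin{corollary}\label{cor:exist}
Every NLP has a regular model, and a strict stable class with at most two
elements.
\end{corollary}

The second assertion has no supported counterpart: Example~\ref{ex:counter}
is an NLP without any supported class.

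\section{Conclusion}\label{sec:concl}

The equivalence between regular models and minimal stable trap spaces rests on
two facts: \(F_P\) is antimonotone, and the stable partial models are the
comparable pairs of states that it exchanges. Table~\ref{tab:summary}
summarizes what we have shown about each of the six main results
of~\cite{TSFB2026}. The proof of Lemma~\ref{lem:key} uses no syntax, so it is
natural to try it on richer classes of programs whose stable operator is
antimonotone.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|p{4.6cm}|p{7.6cm}}
In~\cite{TSFB2026} & Subject & Outcome\\ \hline
Theorem 4.9 & Regular models are the minimal stable trap spaces &
Holds for all NLPs (Theorem~\ref{thm:main}).\\ \hline
Theorem 3.1 & Existence of minimal trap spaces &
Holds for all NLPs (Theorem~\ref{thm:exist}).\\ \hline
Theorem 4.3 & Three-valued test for supported trap spaces &
Sufficient but not necessary (Example~\ref{ex:kleene}). Exact for negative
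programs (Proposition~\ref{prop:supp}).\\ \hline
Theorem 4.8 & Unique supported partial model below a supported trap space &
Existence and uniqueness both fail (Example~\ref{ex:kleene}). A greatest one
exists if the test holds (Proposition~\ref{prop:supp}).\\ \hline
Theorem 4.1 & Strict stable classes are the minimal stable trap sets &
Fails for infinite classes (Example~\ref{ex:shift}). Holds for finite ones
(Proposition~\ref{prop:finite}).\\ \hline
Corollary 5.1 & Existence of strict classes &
The stable half holds (Corollary~\ref{cor:exist}). The supported half fails
(Example~\ref{ex:counter}), but holds for internal-variable-free programs
(Proposition~\ref{prop:ivf}).
\end{tabular}
\caption{The statements marked as main results in~\cite{TSFB2026}.}
\label{tab:summary}
\end{table}

\newpage
\appendix

\section{Detailed Proofs}\label{app:proofs}

Throughout this appendix, \(F\) stands for \(F_P\).

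\subsection{The Main Theorem}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write \(I=[L,U]\). The map \(G=F\circ F\) sends \(\cS(I)\) into itself, and it
is monotone by~\eqref{eq:anti}. The family
\(\mathcal C=\{X\in\cS(I)\mid G(X)\subseteq X\}\) contains \(U\), so its
intersection \(A=A_I\) lies in \(\cS(I)\).

For each \(X\in\mathcal C\), we have \(G(A)\subseteq G(X)\subseteq X\). Hence
\(G(A)\subseteq A\). Applying \(G\) shows that \(G(A)\in\mathcal C\), so
\(A\subseteq G(A)\). Thus \(G(A)=A\).

The state \(B=F(A)\) lies in \(\cS(I)\) and satisfies \(F(B)=A\). Then
\(G(B)=B\), so \(B\in\mathcal C\), and therefore \(A\subseteq B\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Let \(I=[L,U]\), and evaluate \(P^I\) under a three-valued interpretation
\([X,Y]\). A rule \(r\in\gr(P)\) leaves in \(P^I\) a rule whose body has
\begin{itemize}
\item value \(1\) iff \(\nb(r)\cap U=\emptyset\) and \(\pb(r)\subseteq X\);
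\item a value other than \(0\) iff \(\nb(r)\cap L=\emptyset\) and
\(\pb(r)\subseteq Y\).
\end{itemize}
Being a model means that \(\hd(r)\in X\) in the first case and \(\hd(r)\in Y\)
in the second. So \([X,Y]\) is a model of \(P^I\) iff \(X\) is closed under
\(P^U\) and \(Y\) is closed under \(P^L\). The least such sets are \(F(U)\) and
\(F(L)\), and \(F(U)\subseteq F(L)\) by~\eqref{eq:anti}. Hence the
\(\leq_t\)-least model of \(P^I\) is \([F(U),F(L)]\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:both}]
(a) If \([L,U]\) is a stable partial model and \(L\subseteq X\subseteq U\),
then Lemma~\ref{lem:swap} and~\eqref{eq:anti} give
\(L=F(U)\subseteq F(X)\subseteq F(L)=U\).

(b) By Lemmas~\ref{lem:key} and~\ref{lem:swap}, \([A_I,B_I]\) is a stable
partial model. It is below \(I\) because \(A_I,B_I\in\cS(I)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use parts (a) and (b) of Proposition~\ref{prop:both}.

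Let \(I\) be a regular model. It is a stable trap space by (a). If
\(J\leq_s I\) is a stable trap space, then (b) gives a stable partial model
\(\widehat J\leq_s J\leq_s I\). Regularity forces \(\widehat J=I\), so \(J=I\).

Let \(I\) be a \(\leq_s\)-minimal stable trap space. By (a), any stable partial
model below \(I\) equals \(I\). By (b), there is one. Hence \(I\) is a regular
model.
\end{proof}

\subsection{The Consequences}

\begin{proof}[Proof of Corollary~\ref{cor:L}]
Note that \(J\leq_s I\) implies \(J^{\mathbf u}\subseteq I^{\mathbf u}\), with
equality only if \(J=I\). We again use (a) and (b) of
Proposition~\ref{prop:both}.

``\(\Rightarrow\)'' An L-stable model \(I\) is a stable trap space by (a). A
stable trap space \(J\) with \(J^{\mathbf u}\subsetneq I^{\mathbf u}\) would
give, by (b), a stable partial model \(\widehat J\) with
\(\widehat J^{\mathbf u}\subsetneq I^{\mathbf u}\), which is impossible.

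``\(\Leftarrow\)'' By (a), no stable partial model \(J\) has
\(J^{\mathbf u}\subsetneq I^{\mathbf u}\). Taking \(J=\widehat I\leq_s I\)
gives \(\widehat I=I\). So \(I\) is a stable partial model, and it is L-stable.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
Since \(F\) exchanges \(A_I\) and \(B_I\), they form a stable class. A stable
class containing one of them contains the other, so this class is strict.

Let \([X,Y]\leq_s I\) be a stable partial model. Then \(X\in\cS(I)\), and
\(F(F(X))=X\) by Lemma~\ref{lem:swap}. Thus \(A_I\subseteq X\)
by~\eqref{eq:A}, and \(Y=F(X)\subseteq F(A_I)=B_I\). This means
\([X,Y]\leq_s\widehat I\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Fix one of the two kinds of trap space. The interpretation
\([\emptyset,\HB]\) is of that kind. For a non-empty chain of trap spaces
\([L_k,U_k]\), we have \(L_j\subseteq U_k\) for all \(j,k\). So
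\(J=[\bigcup_k L_k,\bigcap_k U_k]\) is a three-valued interpretation. The set
\(\cS(J)=\bigcap_k\cS([L_k,U_k])\) is mapped into itself, so \(J\) is a trap
space below the chain. Zorn's lemma applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exist}]
The first assertion combines Theorems~\ref{thm:exist} and~\ref{thm:main}. For
the second, apply Corollary~\ref{cor:class} to \(I=[\emptyset,\HB]\).
\end{proof}

\section{Revisit of the Remaining Main Results}\label{app:revisit}

This appendix treats Theorems~4.3, 4.8, and~4.1 and Corollary~5.1
of~\cite{TSFB2026}. No proof in Appendix~\ref{app:proofs} depends on it.

\subsection{Supported Trap Spaces and Supported Partial Models}

Let \(\rhs(a)\) be the disjunction of the bodies of the ground rules with head
\(a\). It is evaluated in three-valued logic: negation exchanges \(0\) and
\(1\) and fixes \(\star\), a disjunction takes the \(\leq_t\)-maximum, and an
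empty disjunction is \(0\). A \emph{supported partial model} is a three-valued
interpretation \(I\) with \(I(\rhs(a))=I(a)\) for all \(a\). Theorem~4.3
of~\cite{TSFB2026} asserts that \(I\) is a supported trap space iff
\begin{equation}\label{eq:test}
  I(\rhs(a))\leq_s I(a)\qquad\text{for all }a\in\HB.
\end{equation}
Theorem~4.8 there asserts that exactly one supported partial model lies below
each supported trap space.

\begin{example}\label{ex:kleene}
Let \(P=\{a\gets b;\ a\gets\dng b;\ b\gets\dng b\}\) and
\(I=\{a=1,b=\star\}\). The operator \(T_P\) exchanges \(\{a\}\) and
\(\{a,b\}\), so \(I\) is a supported trap space. However,
\(I(\rhs(a))=I(b\vee\neg b)=\star\), so~\eqref{eq:test} fails. Every supported
partial model has \(b=\star\), and hence \(a=\star\). Thus none lies below
\(I\).

Uniqueness fails as well. The program \(\{a\gets\dng b;\ b\gets\dng a\}\) has
three supported partial models, and all lie below the trap space
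\(\{a=\star,b=\star\}\).
\end{example}

The first program exploits the familiar difference between evaluating a formula
in three-valued logic and evaluating it in all states of
\(\cS(I)\)~\cite{DMT2004}. Call \(P\) \emph{negative} if \(\pb(r)=\emptyset\)
for all its rules. The following version is correct:

\begin{proposition}\label{prop:supp}
Consider an NLP \(P\). If \(I\) satisfies~\eqref{eq:test}, then \(I\) is a
supported trap space, and there is a \(\leq_s\)-greatest supported partial
model below \(I\). If \(P\) is negative, every supported trap space
satisfies~\eqref{eq:test}.
\end{proposition}

\begin{proof}
Put
\(\Phi(X,Y)=\{\hd(r)\mid r\in\gr(P),\ \pb(r)\subseteq X,\ \nb(r)\cap Y=\emptyset\}\).
This set increases with \(X\) and decreases with \(Y\). For \(I=[L,U]\), we
have \(I(\rhs(a))=1\) iff \(a\in\Phi(L,U)\), and \(I(\rhs(a))\neq0\) iff
\(a\in\Phi(U,L)\). Thus~\eqref{eq:test} says that \(L\subseteq\Phi(L,U)\) and
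\(\Phi(U,L)\subseteq U\). It implies, for all \(X,Y\in\cS(I)\),
\[
  L\subseteq\Phi(L,U)\subseteq\Phi(X,Y)\subseteq\Phi(U,L)\subseteq U.
\]
Since \(T_P(X)=\Phi(X,X)\), \(I\) is a supported trap space.

Order \(\cS(I)^2\) by \(\subseteq\) in the first coordinate and \(\supseteq\)
in the second. The map \((X,Y)\mapsto(\Phi(X,Y),\Phi(Y,X))\) is monotone on
this complete lattice, so it has a least fixpoint \((A,B)\). As \((B,A)\) is
also a fixpoint, \(A\subseteq B\). The supported partial models \([X,Y]\)
below \(I\) are exactly the fixpoints \((X,Y)\) with \(X\subseteq Y\). Hence
\([A,B]\) is the \(\leq_s\)-greatest of them.

If \(P\) is negative, then \(\Phi(X,Y)=T_P(Y)\). For a supported trap space
\([L,U]\), both \(T_P(U)\) and \(T_P(L)\) lie between \(L\) and \(U\), which
gives~\eqref{eq:test}.
\end{proof}

The original proof of Theorem~\ref{thm:main} needs Theorems~4.3 and~4.8
of~\cite{TSFB2026} only for a negative program, and it does not use uniqueness.
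Example~\ref{ex:kleene} therefore does not invalidate that route.

\subsection{Minimal Trap Sets and Strict Classes}

Theorem~4.1 of~\cite{TSFB2026} asserts that the strict stable classes are the
\(\subseteq\)-minimal stable trap sets. Its proof relies on Zorn's lemma for
trap sets, but a chain of trap sets can have an empty intersection.

\begin{example}\label{ex:shift}
Let
\[
  P=\{p(s(X))\gets\dng p(X);\quad p(0)\gets\dng q(0);\quad
      q(X)\gets\dng q(s(X))\}.
\]
For \(n\geq0\), put \(a_n=p(s^n(0))\) and \(a_{-n-1}=q(s^n(0))\). Then
\(\gr(P)=\{a_{k+1}\gets\dng a_k\mid k\in\mathbb Z\}\), so
\(F_P(Z)=T_P(Z)=\{a_{k+1}\mid a_k\notin Z\}\) for every state \(Z\).

Let \(Z_k=\{a_k\}\) for even \(k\), and \(Z_k=\HB\setminus\{a_k\}\) for odd
\(k\). These states are distinct and satisfy \(F_P(Z_k)=Z_{k+1}\). So
\(S=\{Z_k\mid k\in\mathbb Z\}\) is a stable class. A class inside \(S\) that
contains \(Z_k\) must contain \(Z_{k+1}\) and \(Z_{k-1}\), so \(S\) is strict.
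The trap sets inside \(S\) are \(S\) itself and the tails
\(\{Z_k\mid k\geq n\}\), \(n\in\mathbb Z\). None of them is minimal. Since
\(F_P=T_P\), the same holds in the supported case.
\end{example}

\begin{proposition}\label{prop:finite}
For every NLP, the \(\subseteq\)-minimal stable (resp.\ supported) trap sets
are exactly the finite strict stable (resp.\ supported) classes.
\end{proposition}

\begin{proof}
Let \(O\) be \(F_P\) (resp.\ \(T_P\)). Let \(S\) be a minimal trap set and
\(X\in S\). The trap set \(\{O^n(X)\mid n\geq1\}\) equals \(S\), so it contains
\(X\). Hence \(S\) is a finite cycle of \(O\), and thus a strict class.

Conversely, \(O\) permutes any finite class \(S\). A trap set \(S'\subseteq S\)
is mapped injectively into itself, hence onto itself, so it is a class. If
\(S\) is strict, then \(S'=S\).
\end{proof}

\subsection{Existence of Supported Classes}

Corollary~5.1 of~\cite{TSFB2026} asserts that every NLP has a strict stable
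class and a strict supported class. The first assertion follows from
Corollary~\ref{cor:exist}. The second is false, even without strictness.

\begin{example}\label{ex:counter}
Let
\[
  P=\{p(0)\gets\dng p(Y);\quad p(s(X))\gets p(X),\dng p(Y)\},
\]
and identify \(p(s^n(0))\) with \(n\in\mathbb N=\{0,1,\dots\}\). Then
\(T_P(\mathbb N)=\emptyset\), and \(T_P(Z)=\{0\}\cup\{n+1\mid n\in Z\}\) for
every state \(Z\neq\mathbb N\). Put \(m(\mathbb N)=-1\), and
\(m(Z)=\min(\mathbb N\setminus Z)\) otherwise. Then \(m(T_P(Z))=m(Z)+1\) for
every state \(Z\).

Any non-empty set \(S\) of states has an element on which \(m\) is least. That
element is not the image of an element of \(S\). Hence \(P\) has no supported
class.
\end{example}

Here the variable \(Y\) occurs only in bodies. An NLP is
\emph{internal-variable-free} if each variable of each rule occurs in the head
of that rule.

\begin{proposition}\label{prop:ivf}
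Consider an internal-variable-free NLP \(P\). For every supported trap space
\(I\), the set \(\cS(I)\) contains a strict supported class. In particular,
\(P\) has a strict supported class.
\end{proposition}

\begin{proof}
Since \(P\) is finite, each ground atom is the head of finitely many ground
rules. So \(T_P\) is continuous for the product topology on \(2^{\HB}\), in
which \(\cS(I)\) is closed. For \(n\geq0\), let \(C_n\) consist of the
sequences \((Z_k)_{k\in\mathbb Z}\) in \(\cS(I)\) with \(T_P(Z_k)=Z_{k+1}\) for
all \(k\geq-n\). These sets are decreasing and closed in the compact space
\(\cS(I)^{\mathbb Z}\). They are non-empty because \(I\) is a supported trap
space. Hence some sequence lies in all of them.

If this sequence repeats a state, it contains a finite cycle of \(T_P\), which
is a strict supported class. Otherwise its states form a supported class in
which each state has exactly one predecessor. As in Example~\ref{ex:shift}, a
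subclass containing \(Z_k\) contains \(Z_{k+1}\) and \(Z_{k-1}\), so this class
is strict.
\end{proof}

\end{document}
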